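\documentclass{article}
\usepackage{times}
\usepackage{amssymb,amsmath}

\renewcommand{\phi}{\varphi}
\newcommand{\N}{{\sf N}}
\newcommand{\B}{{\sf B}}
\newcommand{\cN}{{\sf \overline{N}}}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newenvironment{proof}{\noindent{\sf Proof.}}{\hfill$\boxtimes$\par\medskip}

\title{A Short Completeness Proof for the Logic of\\ Blameworthiness with Sacrifice}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cao and Naumov axiomatized the modality ``$\phi$ is true, and coalition $C$ could have prevented it at cost at most $s$'' for one-shot games in which an action profile may have any number of outcomes, including none. This paper gives a simpler, self-contained proof of their strong completeness theorem. The proof uses a canonical game governed by one rule: agents are not blamed for what they have paid to prevent. It also covers infinite coalitions, whose costs are summed in $[0,\infty]$.
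\end{abstract}

\section{Introduction}

In January 2007, a young man fell onto the tracks of the New York subway as a train was approaching. Wesley Autrey, who was waiting on the platform, jumped down and held him between the rails while the train passed over them~\cite{b07}. Hardly anyone would have blamed Autrey for staying where he was. By contrast, hardly anyone would excuse a passer-by who, in Singer's example, lets a child drown in a shallow pond to avoid muddy clothes~\cite{s72}. The harm is preventable in both cases. What differs is the price of preventing it.

Halpern and Kleiman-Weiner~\cite{hk18} made this price part of a formal definition of the degree of blameworthiness. Cao and Naumov~\cite{cn19} expressed it by a modality $\B^s_C\phi$, which says that $\phi$ holds although coalition $C$ could have ruled it out by spending at most $s$. Their system adds costs to Naumov and Tao's logic of blameworthiness~\cite{nt19}, much as Alechina et al.~\cite{alnr11} added resources to Pauly's coalition logic~\cite{p02}. Their main theorem is that the system is strongly complete.\footnote{The statement of the theorem and all comparisons below refer to the January 2019 text~\cite{cn19}. We have not examined the proof in the later conference version~\cite{cn22}.}

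The proof in~\cite{cn19} rests on a chain of formal derivations. First, the Joint Responsibility axiom is extended to $n$ coalitions and a disjunction $\chi_1\vee\dots\vee\chi_n$. This step, imported from~\cite[Lemmas 2--5]{nt19}, uses three auxiliary derivations and an induction that splits the disjunction in two different ways, because it is not known which disjunct is true. A further derivation moves the result under the universal modality~\cite[Lemma 4]{cn19}. That lemma is then used to build a play defeating a given strategy~\cite[Lemma 10]{cn19}. The same chain of derivations appears in the epistemic logic of blameworthiness~\cite[Lemmas 3--9]{nt18}.

In this paper we prove the same theorem without that chain. In our canonical game, each agent vetoes a formula and pays an amount of her choice. An outcome is possible unless it blames the agents who vetoed some formula for that formula, with degree equal to what they paid. Suppose that a strategy prevents a formula $\phi$ that belongs to the current outcome. Then the strategy excludes this outcome, so the outcome \emph{already contains a blame formula}. Starting from that formula, we reach $\B^s_C\phi$ by applying the axioms as they stand, all within the current outcome. Joint Responsibility is still iterated, but a true disjunct is known from the start. Thus there is no case split, no replacement of equivalents under $\B$, nothing to move under the universal modality, and no defeating play to build. Free payments also replace the equal shares $s/|C|$ of~\cite{cn19}, which presuppose that $C$ is finite.

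Several ingredients are borrowed. The set of outcomes and the idea of vetoing a formula, with $\bot$ as the idle veto, come from~\cite{nt19}. Votes that carry a cost come from~\cite{cn19}, and Bozzone and Naumov~\cite{bn21} use canonical actions that offer individual payments. The treatment of the universal modality is the textbook one for S5~\cite[Chapter 4]{brv01}.

Sections~\ref{syntax section} and~\ref{axioms section} recall the language, the semantics, and the axioms. Section~\ref{soundness section} checks soundness for coalitions of any size. Section~\ref{completeness section} contains the whole completeness proof, and Section~\ref{conclusion section} sums up.

\section{Syntax and Semantics}\label{syntax section}

The definitions in this section follow~\cite{cn19}. Fix a set $\mathcal{A}$ of agents, finite or infinite, and a nonempty set $\sf Prop$ of propositional variables. Subsets of $\mathcal{A}$ are called coalitions.

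\begin{definition}
Language $\Phi$ is generated by the grammar
$$
\phi := p\;|\;\neg\phi\;|\;\phi\to\phi\;|\;\N\phi\;|\;\B^s_C\phi,
$$
where $p\in{\sf Prop}$, $C\subseteq\mathcal{A}$, and $s\ge 0$ is a real number.
\end{definition}

Connectives $\wedge$ and $\vee$ are the usual abbreviations, $\bot$ is a fixed propositional contradiction, and $\cN$ abbreviates $\neg\N\neg$. Long disjunctions are bracketed to the left.

\begin{definition}\label{game definition}
A game $(\Delta,\|\cdot\|,d_0,\Omega,P,\pi)$ consists of
\begin{enumerate}
\item a set $\Delta$ of actions, each action $d$ having a real cost $\|d\|\ge 0$,
\item an action $d_0\in\Delta$ with $\|d_0\|=0$,
\item a set $\Omega$ of outcomes,
\item an arbitrary set $P\subseteq\Delta^\mathcal{A}\times\Omega$ of plays,
\item a set $\pi(p)\subseteq P$ for each $p\in{\sf Prop}$.
\end{enumerate}
\end{definition}

A profile of coalition $C$ is a function $\gamma\in\Delta^C$. Its cost is $\|\gamma\|=\sum_{a\in C}\|\gamma(a)\|$. If $C$ is infinite, this sum is the supremum in $[0,\infty]$ of its finite subsums. Notation $\gamma=_C\delta$ means that $\gamma$ and $\delta$ agree on $C$.

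\begin{definition}\label{sat}
Satisfaction at a play $(\delta,\omega)\in P$ is given by the clauses
\begin{enumerate}
\item $(\delta,\omega)\Vdash p$ iff $(\delta,\omega)\in\pi(p)$,
\item $(\delta,\omega)\Vdash\neg\phi$ iff $(\delta,\omega)\nVdash\phi$,
\item $(\delta,\omega)\Vdash\phi\to\psi$ iff $(\delta,\omega)\nVdash\phi$ or $(\delta,\omega)\Vdash\psi$,
\item $(\delta,\omega)\Vdash\N\phi$ iff every play satisfies $\phi$,
\item $(\delta,\omega)\Vdash\B^s_C\phi$ iff $(\delta,\omega)\Vdash\phi$ and some $\gamma\in\Delta^C$ with $\|\gamma\|\le s$ prevents $\phi$.
\end{enumerate}
Here $\gamma$ prevents $\phi$ if no play $(\delta',\omega')$ with $\gamma=_C\delta'$ satisfies $\phi$.
\end{definition}

\section{Axioms}\label{axioms section}

The axioms of~\cite{cn19} are all propositional tautologies of $\Phi$ and the following schemata:

\begin{enumerate}
\item Truth: $\N\phi\to\phi$ and $\B^s_C\phi\to\phi$,
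\item Distributivity: $\N(\phi\to\psi)\to(\N\phi\to\N\psi)$,
\item Negative Introspection: $\neg\N\phi\to\N\neg\N\phi$,
\item None to Blame: $\neg\B^s_\varnothing\phi$,
\item Monotonicity: $\B^s_C\phi\to\B^t_D\phi$, for $C\subseteq D$ and $s\le t$,
\item Joint Responsibility: for disjoint $C$ and $D$,\\
$\cN\B^s_C\phi\wedge\cN\B^t_D\psi\to(\phi\vee\psi\to\B^{s+t}_{C\cup D}(\phi\vee\psi))$,
\item Blame for Cause: $\N(\phi\to\psi)\to(\B^s_C\psi\to(\phi\to\B^s_C\phi))$,
\item Fairness: $\B^s_C\phi\to\N(\phi\to\B^s_C\phi)$.
\end{enumerate}

Theorems are obtained from the axioms by Modus Ponens and Necessitation (from $\phi$ infer $\N\phi$). As in~\cite{nt19}, $X\vdash\phi$ means that $\phi$ follows from $X$ and the theorems by Modus Ponens alone. A set $X$ is consistent if $X\nvdash\bot$.

We take for granted only the following facts of propositional logic. Set $X\cup\{\neg\phi\}$ is consistent iff $X\nvdash\phi$. A maximal consistent set is closed under $\vdash$, contains $\neg\phi$ iff it omits $\phi$, and contains $\phi\to\psi$ iff it omits $\phi$ or contains $\psi$. Every consistent set has a maximal consistent extension. The last fact is Lindenbaum's lemma, which holds for languages of any size by Zorn's lemma.

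\section{Soundness}\label{soundness section}

The completeness proof does not use this section. We recall the argument of~\cite{cn19} to confirm that infinite coalitions do not affect it.

\begin{theorem}
If $X\vdash\phi$, then $\phi$ is satisfied by every play that satisfies all formulae in $X$.
\end{theorem}
\begin{proof}
The Truth, Distributivity, and Negative Introspection axioms are immediate from Definition~\ref{sat}. None to Blame holds because the empty profile agrees with the current play. For Monotonicity, extend a preventing profile by $d_0$. For Joint Responsibility, take profiles of $C$ and $D$ that prevent $\phi$ and $\psi$ at costs at most $s$ and $t$. Their union prevents $\phi\vee\psi$ at cost at most $s+t$. For Blame for Cause, if $\phi\to\psi$ holds at all plays, then a profile that prevents $\psi$ prevents $\phi$. Fairness holds because prevention does not depend on the current play. Finally, Necessitation preserves validity, and Modus Ponens preserves truth at a play.
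\end{proof}

\section{Completeness}\label{completeness section}

Fix a maximal consistent set $\omega_0$ and let $K=\{\phi\mid\N\phi\in\omega_0\}$. The next three definitions specify a game $G(\omega_0)$.

\begin{definition}\label{outcome definition}
$\Omega$ is the set of all maximal consistent extensions of $K$.
\end{definition}

By the Truth axiom, $\omega_0\in\Omega$.

\begin{definition}\label{action definition}
$\Delta=\Phi\times[0,\infty)$, with $\|(\chi,r)\|=r$ and $d_0=(\bot,0)$.
\end{definition}

An agent who chooses action $(\chi,r)$ is said to \emph{veto} $\chi$ and to \emph{pay} $r$. For a profile $\delta\in\Delta^\mathcal{A}$ of finite cost and a formula $\chi$, put
$$
\delta[\chi]=\B^t_D\chi,
$$
where $D$ is the set of all agents who veto $\chi$ under $\delta$, and $t$ is the total that they pay.

\begin{definition}\label{play definition}
A pair $(\delta,\omega)\in\Delta^\mathcal{A}\times\Omega$ belongs to $P$ iff $\delta$ has finite cost and $\delta[\chi]\notin\omega$ for every formula $\chi$. Set $\pi(p)$ consists of the plays $(\delta,\omega)$ with $p\in\omega$.
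\end{definition}

For example, let the only agents be $a$, $b$, and $c$, and let them choose $(p,2)$, $(p,3)$, and $(q,1)$. By the None to Blame axiom, the formulae that nobody vetoes impose no restriction. So the possible outcomes are those that contain neither $\B^5_{\{a,b\}}p$ nor $\B^1_{\{c\}}q$.

The first two lemmas take care of modality $\N$.

\begin{lemma}\label{play lemma}
Every outcome occurs in some play.
\end{lemma}
\begin{proof}
Let $\delta$ assign $d_0$ to all agents. Each formula $\delta[\chi]$ is then either $\B^0_\mathcal{A}\bot$ or $\B^0_\varnothing\chi$. By the Truth and the None to Blame axioms, no outcome contains such a formula. Hence $(\delta,\omega)\in P$ for all $\omega\in\Omega$.
\end{proof}

\begin{lemma}\label{N lemma}
Let $\omega\in\Omega$. Then $\N\phi\in\omega$ iff $\phi$ belongs to every outcome. Consequently, $\cN\phi\in\omega$ iff $\phi$ belongs to some outcome.
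\end{lemma}
\begin{proof}
$(\Rightarrow):$ Let $\N\phi\in\omega$. Then $\N\phi\in\omega_0$, since otherwise Negative Introspection would give $\neg\N\phi\in K\subseteq\omega$. Thus $\phi$ belongs to $K$, and so to every outcome.

$(\Leftarrow):$ If $\phi$ belongs to every outcome, then $K\vdash\phi$ by Lindenbaum's lemma. Set $K$ contains all theorems by Necessitation and is closed under Modus Ponens by Distributivity. Hence $\phi\in K$, that is, $\N\phi\in\omega_0$. So the outcome $\omega_0$ omits $\neg\N\phi$, and part $(\Rightarrow)$ gives $\N\neg\N\phi\notin\omega$. Therefore, $\N\phi\in\omega$ by Negative Introspection.
\end{proof}

The next lemma takes care of modality $\B$ and is the core of the proof.

\begin{lemma}\label{B lemma}
Let $\phi\in\omega\in\Omega$. Then $\B^s_C\phi\in\omega$ iff there is $\gamma\in\Delta^C$ such that $\|\gamma\|\le s$ and $\phi\notin\omega'$ for each play $(\delta,\omega')$ with $\gamma=_C\delta$.
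\end{lemma}
\begin{proof}
$(\Rightarrow):$ By the None to Blame axiom, $C$ is nonempty. Let $\gamma$ assign $(\phi,s)$ to one member of $C$ and $(\phi,0)$ to the others, so that $\|\gamma\|=s$. Take a play $(\delta,\omega')$ with $\gamma=_C\delta$. Then $\delta[\phi]=\B^t_D\phi$ for some $D\supseteq C$ and $t\ge s$. Since $\delta[\phi]\notin\omega'$, Monotonicity gives $\B^s_C\phi\notin\omega'$. But $(\phi\to\B^s_C\phi)\in\omega'$ by the assumption $\B^s_C\phi\in\omega$, Fairness, and Lemma~\ref{N lemma}. Therefore, $\phi\notin\omega'$.

\medskip
$(\Leftarrow):$ Extend $\gamma$ to $\delta\in\Delta^\mathcal{A}$ by assigning $d_0$ to all agents outside $C$. Then $\|\delta\|\le s$. Let
$$
Y=\{\chi\mid\delta[\chi]\mbox{ belongs to some outcome}\}.
$$
If an outcome $\omega'$ contains $\phi$, then $(\delta,\omega')\notin P$ by the assumption on $\gamma$. By Definition~\ref{play definition}, this means that $\delta[\chi]\in\omega'$ for some $\chi$, and then $\chi\in Y\cap\omega'$ by the Truth axiom. In particular, taking $\omega'=\omega$, we can fix $\chi_1\in Y$ such that
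\begin{equation}\label{start}
\delta[\chi_1]\in\omega\quad\mbox{and}\quad\chi_1\in\omega.
\end{equation}

Since each outcome containing $\phi$ meets $Y$, the set $K\cup\{\phi\}\cup\{\neg\chi\mid\chi\in Y\}$ is inconsistent by Lindenbaum's lemma. Derivations are finite, so it stays inconsistent when $Y$ is replaced by some finite subset. Add $\chi_1$ to that subset and list the result, without repetitions, as $\chi_1,\dots,\chi_n$. Then each outcome containing $\phi$ contains one of $\chi_1,\dots,\chi_n$. Thus, by Lemma~\ref{N lemma},
\begin{equation}\label{cover}
\N(\phi\to\chi_1\vee\dots\vee\chi_n)\in\omega.
\end{equation}

Write $\delta[\chi_i]=\B^{t_i}_{D_i}\chi_i$. Each agent vetoes just one formula, so the sets $D_i$ are pairwise disjoint and $t_1+\dots+t_n\le\|\delta\|\le s$. Also, $D_i\subseteq C$, because the agents outside $C$ veto $\bot$, and $\bot\notin Y$ by the Truth axiom. We claim that, for $k=1,\dots,n$,
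\begin{equation}\label{grow}
\B^{t_1+\dots+t_k}_{D_1\cup\dots\cup D_k}(\chi_1\vee\dots\vee\chi_k)\in\omega.
\end{equation}
For $k=1$, this is~(\ref{start}). Suppose that it holds for some $k<n$. The formula in~(\ref{grow}) and the formula $\delta[\chi_{k+1}]$ each belong to some outcome, so by Lemma~\ref{N lemma} both belong to $\omega$ when prefixed with $\cN$. Moreover, $\chi_1\vee\dots\vee\chi_{k+1}\in\omega$ because $\chi_1\in\omega$. Hence Joint Responsibility gives~(\ref{grow}) for $k+1$.

Statement~(\ref{grow}) for $k=n$ and Monotonicity yield $\B^s_C(\chi_1\vee\dots\vee\chi_n)\in\omega$. Therefore, $\B^s_C\phi\in\omega$ by Blame for Cause, statement~(\ref{cover}), and the assumption $\phi\in\omega$.
\end{proof}

\begin{lemma}\label{truth lemma}
For all plays $(\delta,\omega)$ of $G(\omega_0)$ and all $\phi\in\Phi$, we have $(\delta,\omega)\Vdash\phi$ iff $\phi\in\omega$.
\end{lemma}
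\begin{proof}
We use induction on $\phi$, for all plays at once. Variables are covered by Definition~\ref{play definition}, and Boolean connectives by the properties of maximal consistent sets.

By the induction hypothesis, $(\delta,\omega)\Vdash\N\psi$ iff $\psi$ belongs to the outcome of every play. By Lemmas~\ref{play lemma} and~\ref{N lemma}, this is equivalent to $\N\psi\in\omega$.

Now let $\phi$ be $\B^s_C\psi$. If $\psi\notin\omega$, then $(\delta,\omega)\nVdash\phi$ by the induction hypothesis, and $\phi\notin\omega$ by the Truth axiom. If $\psi\in\omega$, then the induction hypothesis turns item~5 of Definition~\ref{sat} into the condition that Lemma~\ref{B lemma} shows to be equivalent to $\B^s_C\psi\in\omega$.
\end{proof}

Strong completeness, which is Theorem~1 of~\cite{cn19}, now follows for any set of agents.

\begin{theorem}\label{completeness theorem}
Let $X\subseteq\Phi$ and $\phi\in\Phi$. If $X\nvdash\phi$, then some play of some game satisfies every formula in $X$ and does not satisfy $\phi$.
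\end{theorem}
\begin{proof}
Extend the consistent set $X\cup\{\neg\phi\}$ to a maximal consistent set $\omega_0$. It is an outcome of $G(\omega_0)$, so by Lemma~\ref{play lemma} it occurs in a play $(\delta,\omega_0)$. By Lemma~\ref{truth lemma}, this play satisfies exactly the formulae in $\omega_0$, which include all of $X$ but not $\phi$.
\end{proof}

\section{Conclusion}\label{conclusion section}

We have reproved the strong completeness theorem of Cao and Naumov from the axioms and elementary propositional logic. The canonical games of~\cite{nt19,cn19} let a successful veto exclude the vetoed formula, whereas here a veto excludes the blame for it. An excluded outcome therefore contains a blame formula that explains its exclusion. Starting from this formula makes the preparatory derivations of the earlier proof unnecessary. Letting the agents choose their own payments makes the argument independent of the size of the coalitions.

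\end{document}
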